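\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mmdim}{\operatorname{mdim}_M}
\DeclareMathOperator{\MRID}{MRID}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\sloppy
\title[A Furstenberg theorem for subshifts of $\T^\Z$]{Metric mean dimension and a Furstenberg theorem for subshifts of $\T^\Z$}
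\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study closed subsets of the infinite-dimensional torus $\T^\Z$ which are invariant under the shift $\sigma$, under multiplication by an integer $q\geq2$ and under one linear cellular automaton $g(\sigma)$. Here $g\in\Z[u]$ satisfies $g(0)\neq0$ and is not a polynomial in $u^k$ for any $k\geq2$, for instance $g=1+u$. We prove an analogue of Furstenberg's $\times2,\times3$ theorem: either such a set is the whole torus, or all its points satisfy a common nontrivial linear recurrence with integer coefficients. Nothing is assumed about entropy or dimension. First we use mean R\'enyi information dimension to show that a proper invariant set has zero metric mean dimension. Second we show that it is then finite-dimensional. Third we derive the recurrence. Finally we give applications to the space helmet action of $\Z^3$, to iterated differences modulo one and to the residues $2^kz^i(z+1)^n$ modulo a prime.
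\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{General background}

Metric mean dimension, defined by Lindenstrauss and Weiss \cite{LW00}, measures the size of dynamical systems of infinite entropy. Lindenstrauss and Tsukamoto \cite{LT18} related it to invariant measures through rate-distortion functions. Gutman and \'Spiewak \cite{GS21} did so through the entropy of fine partitions, and introduced the mean R\'enyi information dimension of an invariant measure (see \cite{Shi22,Yan25} for later developments). In finite entropy, the variational principle is a way to turn theorems on invariant measures into theorems on \emph{every} orbit. The purpose of this paper is to obtain a theorem of this kind in infinite entropy.

The basic example consists of three commuting endomorphisms of $\T^\Z$, where $\T=\R/\Z$:
\[ (x_i)\mapsto(x_{i+1}),\qquad (x_i)\mapsto(2x_i),\qquad (x_i)\mapsto(x_i+x_{i+1}). \]
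Each of them preserves every linear recurrence with integer coefficients. We prove that such recurrences are the only obstruction to density of an orbit (Theorem \ref{thm:main}). In Section \ref{sec:positive} we show that an invariant set of positive metric mean dimension is all of $\T^\Z$. In Section \ref{sec:zero} we show that an invariant set of zero metric mean dimension has finite dimension. In Section \ref{sec:finite} we show that a finite-dimensional invariant set satisfies a linear recurrence. Section \ref{sec:orbits} combines the three steps and contains the applications.

\subsection{Metric mean dimension}

Let $\|t\|$ denote the distance from $t\in\T$ to $0$. We equip $\T^\Z$ with the metric $\rho(x,y)=\sum_i2^{-|i|}\|x_i-y_i\|$, the shift $(\sigma x)_i=x_{i+1}$ and the Haar probability measure $\lambda$. A \emph{subshift} is a nonempty closed set $K\subset\T^\Z$ with $\sigma K=K$.

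\begin{defn}
Let $K$ be a subshift and let $\#(K,n,\eps)$ be the least number of open sets of diameter at most $\eps$ in the metric $\max_{0\leq k<n}\rho(\sigma^kx,\sigma^ky)$ which cover $K$. The \emph{metric mean dimension} of $K$ and the \emph{mean R\'enyi information dimension} of a shift-invariant probability measure $\mu$ are
\[ \mmdim(K)=\lim_{\eps\to0}\lim_{n\to\infty}\frac{\log\#(K,n,\eps)}{n\log\frac1\eps},\qquad
\MRID(\mu)=\lim_{\eps\to0}\frac1{\log\frac1\eps}\inf_{\diam(P)\leq\eps}h_\mu(\sigma,P), \]
where $P$ ranges over finite Borel partitions. The limits will exist in all cases we consider.
\end{defn}

We also need ordinary dimension. Let $I$ be $\Z$ or $\N=\{0,1,\dots\}$ and let $\pi_N(x)=(x_0,\dots,x_{N-1})$. For a subset of $\T^N$ we write $\dim$ for upper box dimension, and for $Y\subset\T^I$ we put
\[ \dim Y=\sup_N\ \dim\pi_NY. \]
This will be applied to subshifts, and to sets $Y\subset\T^\N$ with $\sigma Y\subset Y$. For such sets $\dim(Y\pm Y')\leq\dim Y+\dim Y'$, and continuous homomorphisms do not increase dimension.

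\subsection{The theorems of Furstenberg and Berend}

Two numbers $z,z'\in\C^*$ are \emph{multiplicatively independent} if $z^az'^b=1$ with $a,b\in\Z$ implies $a=b=0$. Furstenberg \cite{Fur67} proved that a closed subset of $\T$ invariant under two multiplicatively independent integers is finite or equal to $\T$. Equivalently, a proper closed invariant set is annihilated by a nonzero integer. Berend \cite{Ber83,Ber84} characterized the commutative semigroups of endomorphisms of tori, and of finite-dimensional connected compact abelian groups, whose proper closed invariant sets are all finite. When there are infinite proper invariant subgroups the problem is much harder, even in finite dimension; see \cite{LWa12} and the discussion in \cite[Section 1.1]{EL22}. On zero-dimensional groups there are many non-algebraic invariant sets \cite{Ein04}. For actions on infinite-dimensional connected groups, rigidity of isomorphisms was proved in \cite{EW05,Bha08}, but we know of no earlier analogue of Furstenberg's theorem.

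Let $R=\Z[u,u^{-1}]$, the character group of $\T^\Z$. For $f=\sum f_iu^i\in R$ and a sequence $x$ with values in $\T$ or $\C$ we write
\[ x(f)=\sum_if_ix_i,\qquad fx=f(\sigma)x,\qquad\text{so that}\quad(fx)_i=x(u^if). \]
We say that $f$ \emph{annihilates} $x$ if $fx=0$. For one-sided sequences the same notation is used with $f\in\Z[u]$.

\begin{defn}\label{def:invariant}
A polynomial $g=g_0+\dots+g_mu^m\in\Z[u]$ with $g_0g_m\neq0$ is \emph{aperiodic} if $g\notin\Z[u^k]$ for every $k\geq2$. Equivalently, $g(\zeta u)\neq g(u)$ for every root of unity $\zeta\neq1$. \emph{Throughout the paper we fix an integer $q\geq2$ and an aperiodic polynomial $g$.} We let $r$ be the least positive index with $g_r\neq0$. An \emph{invariant set} is a subshift $K$ with $qK\subset K$ and $gK\subset K$.
\end{defn}

Sums and differences of invariant sets are invariant, and so are their images under any $f\in R$. The main result is the following.

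\begin{thm}\label{thm:main}
Let $q\geq2$ be an integer and let $g$ be aperiodic. Let $K\subset\T^\Z$ be a closed set with $\sigma K=K$, $qK\subset K$ and $gK\subset K$. Then either $K=\T^\Z$, or there is a nonzero $f\in R$ which annihilates every point of $K$.
\end{thm}

\begin{rem}
Aperiodicity is necessary. If $g\in\Z[u^k]$ with $k\geq2$, then the sequences supported on a single (arbitrary) residue class modulo $k$ form a proper invariant set with no annihilator. In particular the theorem fails for the pair $\times2,\times3$.

Invariance under $q$ cannot be dropped. For $g=1+u$, reduce modulo one the real sequences $w$ with $\sup_{n\geq0}\|g^nw\|_\infty\leq\frac14$. This gives a proper $g$-invariant subshift. It has no annihilator, since it contains all small multiples of $(\cos i\theta)_{i\in\Z}$ for $\frac{2\pi}3\leq\theta\leq\pi$.

Finally, the second alternative cannot be improved to a finite union of cosets. For $q=2$ and $g=1+u$, the constant sequences with value in any closed $\times2$-invariant subset of $\T$ form an invariant set.
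\end{rem}

Several ideas in the proof have finite-dimensional precedents. Magnifying the difference set near $0$ goes back to \cite{Fur67,Ber83}. Deducing topological rigidity from positive entropy of a difference set and a theorem on measures is the strategy of \cite{BLMV09}. The connection between small points and exponential sequences appears in the study of expansiveness \cite{ELMW01}. The main new difficulty is that $\T^\Z$ has infinitely many invariant subgroups, so that finding one of them inside a difference set does not end the argument.

\subsection{The Einsiedler-Lindenstrauss theorem}

We will use the following extension of the Rudolph-Johnson theorem \cite{Rud90,Joh92}. A \emph{solenoid} is a compact abelian group $\mX$ whose character group $B$ embeds in a finite-dimensional $\Q$-vector space. An action of $\Z^d$ is \emph{virtually cyclic} if a subgroup of finite index acts by powers of a single element.

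\begin{thm}[{\cite[Theorem 1.3]{EL22}}]\label{thm:EL}
Let $\Z^d$, $d\geq2$, act by automorphisms of a solenoid $\mX$, with no virtually cyclic algebraic factors. Let $\mu$ be an ergodic invariant probability measure. Then there are a subgroup $\Lambda\subset\Z^d$ of finite index, $\Lambda$-ergodic probability measures $\mu_j$ with $\mu=\frac1J(\mu_1+\dots+\mu_J)$, and closed $\Lambda$-invariant subgroups $G_j\subset\mX$ such that:
\begin{itemize}
\item $\mu_j$ is invariant under translations by $G_j$;
\item every element of $\Lambda$ has zero entropy on $\mX/G_j$ with respect to $\mu_j$;
\item the action permutes the pairs $(\mu_j,G_j)$ (transitively, as $\mu$ is ergodic).
\end{itemize}
\end{thm}

\begin{rem}\label{rem:EL}
Algebraic factors are dual to invariant subgroups of $B$. So the hypothesis holds if, for every joint eigenvector in $B\otimes\C$, two of the eigenvalues of the generators are multiplicatively independent.

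Let $V_j\subset B\otimes\Q$ be the $\Q$-span of the annihilator $G_j^\perp$. Suppose that one generator is multiplication by $q$, and that for some $b_1,\dots,b_l\in B$ the image of $\mu$ under $x\mapsto(x(b_1),\dots,x(b_l))$ has positive entropy for multiplication by $q$ on $\T^l$. Then \emph{some $V_j$ does not contain all the $b_i$}. Otherwise there is $n\geq1$ with $nb_i\in G_j^\perp$ for all $i,j$. The image of $\mu$ under the characters $nb_i$ then has zero entropy. This is impossible, since multiplication by $n$ on $\T^l$ is finite-to-one and so preserves entropy.
\end{rem}

\section{Invariant sets of positive metric mean dimension}\label{sec:positive}

The first step passes through invariant measures, with mean R\'enyi information dimension in the role which entropy has in the Rudolph-Johnson theorem.

\begin{thm}\label{thm:positive}
Let $q$ and $g$ be as in Definition \ref{def:invariant}.
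\begin{enumerate}
\item Every Borel probability measure $\mu$ on $\T^\Z$ invariant under $\sigma$, $q$ and $g$ satisfies $\mu\geq\MRID(\mu)\,\lambda$.
\item Every invariant set $K$ with $\mmdim(K)>0$ equals $\T^\Z$.
\end{enumerate}
\end{thm}

The proof uses three lemmas. The first says that, in the presence of multiplication by $q$, the supremum and the limit in the variational principle \cite[Theorem 3.1]{GS21} can be exchanged. It is essentially known (see \cite{ST21,Tsu22}), and we recall the argument. Let $[t]_k$ be the arc $[jq^{-k},(j+1)q^{-k})$ containing $t\in\T$, and let $P_k$ be the partition of $\T^\Z$ according to $[x_0]_k$. Let $h_N(\nu)$ be the entropy of multiplication by $q$ with respect to $(\pi_N)_*\nu$.

\begin{lem}\label{lem:digits}
Let $K$ be a subshift with $qK\subset K$ and let $\mP$ be the set of probability measures on $K$ invariant under $\sigma$ and $q$. Then $\MRID$ is well defined, affine and upper semicontinuous on $\mP$, and
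\begin{gather}
\MRID(\nu)\log q=\lim_{k\to\infty}\frac{h_\nu(\sigma,P_k)}k=\lim_{N\to\infty}\frac{h_N(\nu)}N,\label{eq:mrid}\\
\mmdim(K)=\lim_{N\to\infty}\frac{\dim\pi_NK}N=\max_{\nu\in\mP}\MRID(\nu).\label{eq:mdim}
\end{gather}
\end{lem}

\begin{proof}
Let $\tilde K\subset\{0,\dots,q-1\}^{\Z\times\N}$ consist of all arrays of base $q$ digits representing points of $K$. It is closed and invariant under $\Z\times\N$. Its invariant measures project onto $\mP$.

Let $\tilde\nu$ project to $\nu$. The first $k$ digits of $x_i$ and the arc $[x_i]_k$ determine each other up to two possibilities. So the $\tilde\nu$-entropy of an $N\times k$ rectangle of digits is $H_\nu(\bigvee_{0\leq i<N}\sigma^{-i}P_k)+O(N)$. The entropy of a rectangle is subadditive in $N$ and in $k$, so after division by $Nk$ both iterated limits equal the entropy $h(\tilde\nu)$ of the $\Z\times\N$ action. Furthermore
\[ \inf_{\diam(P)\leq\eps}h_\nu(\sigma,P)=h_\nu(\sigma,P_k)+O(1)\qquad\text{for }4q^{-k}\leq\eps<4q^{1-k}. \]
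Indeed, a finite join of shifts of $P_k$ has diameter at most $\eps$, and a set of diameter at most $\eps$ meets a bounded number of atoms of $P_k$. Thus the three terms in (\ref{eq:mrid}) equal $h(\tilde\nu)$.

The same computation with numbers of patterns in place of entropies shows that the first two terms in (\ref{eq:mdim}) equal $h_{\mathrm{top}}(\tilde K)/\log q$. On a symbolic system the function $h(\tilde\nu)$ is affine and upper semicontinuous, and its maximum is $h_{\mathrm{top}}(\tilde K)$. The remaining claims follow.
\end{proof}

The next lemma is the place where aperiodicity is used in full.

\begin{lem}\label{lem:aperiodic}
Let $\eta:\Q[u,u^{-1}]\to\Q$ be linear, with $\eta(1)\neq0$ and $\eta(u^i)=0$ for $i\geq1$. Let $f\in R$ be nonzero. Then for every sufficiently large $n$ there is $k\geq1$ with
\[ \eta\big(u^{-n}f\,(g-g_0)^k\big)\neq0. \]
\end{lem}

\begin{proof}
We may assume that $f\in\Z[u]$. Put $F=f\cdot\sum_{i\geq0}\eta(u^{-i})u^i$, a nonzero power series, and write $g-g_0=g_ru^r\gamma$ with $\gamma(0)=1$. For $k,l\geq0$ we have
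\[ \eta\big(u^{-rk-l}f\,(g-g_0)^k\big)=g_r^k\,p_l(k), \]
where $p_l(k)$ is the coefficient of $u^l$ in $F\gamma^k$. As $\gamma(0)=1$, this coefficient is a polynomial in $k$. It therefore suffices to find in each residue class modulo $r$ an $l$ with $p_l\neq0$.

If the class of $l_0$ contains no such $l$, then
\[ \sum_{\zeta^r=1}\zeta^{-l_0}F(\zeta u)\,\gamma(\zeta u)^k=0\qquad\text{for all }k\geq0. \]
By aperiodicity the polynomials $\gamma(\zeta u)$, $\zeta^r=1$, are pairwise distinct. Their Vandermonde determinant is nonzero, hence $F=0$, a contradiction.
\end{proof}

Consider the subrings
\[ A=\Z[u,u^{-1},q^{-1},g^{-1}],\qquad A_+=\Z[u,q^{-1},g^{-1}] \]
of $\Q(u)$. Let $\hat A$ be the compact group of homomorphisms $y:A\to\T$. An element $a\in A$ acts on it by $y\mapsto y(a\,\cdot)$, and $q$ and $g$ act invertibly. For a finite measure $\nu$ on $\hat A$ put $\hat\nu(a)=\int\be(y(a))\,d\nu(y)$, where $\be(t)=\exp(2\pi\sqrt{-1}\,t)$.

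\begin{lem}\label{lem:decay}
Let $\nu$ be a finite measure on $\hat A$, invariant under $q$ and $g$, and carried by the homomorphisms vanishing on $uA_+$. Assume that the distribution of $y(1)$ gives no mass to sets of Hausdorff dimension zero. Then $\lim_{n\to\infty}\hat\nu(u^{-n}f)=0$ for every nonzero $f\in R$.
\end{lem}

\begin{proof}
Assume first that $g_0$ and $q$ are multiplicatively dependent, say $g_0^a=q^b$ with $a\geq1$ and $b\geq0$. Then $h=q^{-b}g^a$ preserves $\nu$, and $h-1\in uA_+$. For almost every $y$,
\begin{equation}\label{eq:poly}
y(u^{-n}fh^s)=\sum_{k\geq0}\binom sk\,y\big(u^{-n}f\,(h-1)^k\big)
\end{equation}
is a polynomial in $s$, since the terms with large $k$ vanish. Moreover $y(1)$ is irrational almost surely. Compose $y$ with the projection to $\R/\Q$ and with a $\Q$-linear map $\R/\Q\to\Q$ which does not vanish at $y(1)$. This gives a functional $\eta$ as in Lemma \ref{lem:aperiodic}.

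The polynomial $g^a$ is aperiodic: if $g(\zeta u)^a=g(u)^a$, then $g(\zeta u)/g(u)$ is constant, and it equals $1$ at $u=0$. Apply Lemma \ref{lem:aperiodic} to $g^a$. For all $n$ beyond some $n(y)$, the polynomial (\ref{eq:poly}) has an irrational coefficient of index $k\geq1$. By Weyl's theorem it is then equidistributed in $\T$. Averaging the identity $\hat\nu(u^{-n}f)=\hat\nu(u^{-n}fh^s)$ over $s$, we get
\[ |\hat\nu(u^{-n}f)|\leq\nu\{y:n(y)\geq n\}\to0. \]

Assume now that $g_0$ and $q$ are multiplicatively independent. A $q$-invariant measure on $\T$ of zero entropy is carried by a set of dimension zero. So $y(1)$ has positive entropy under almost every ergodic component of $\nu$ for the $\Z^2$ action of $q$ and $g$. By dominated convergence it suffices to prove the conclusion for such a component, which we again call $\nu$.

Let $V\subset\Q[u,u^{-1}]$ be the $\Q$-span of $\{a\in R:\hat\nu(a)\neq0\}$. Then $gV\subset V$ and $u^i\in V$ for $i\geq1$. We claim that $1\notin V$. Otherwise, for some $N$, it is a rational combination of elements $a\in u^{-N}\Z[u]$ with $\hat\nu(a)\neq0$. The group
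\[ B=u^{-N}A_+/uA_+\cong\Z[(qg_0)^{-1}][u]/(u^{N+1}) \]
is dual to a solenoid, and $g/g_0$ is unipotent on $B\otimes\Q$. So Theorem \ref{thm:EL} applies to the image of $\nu$ in this solenoid. A subspace invariant under a positive power of a unipotent operator is invariant under the operator. Hence the subspaces $V_j$ of Remark \ref{rem:EL} are $g$-invariant, and by transitivity they all coincide. This common subspace contains every $a\in B$ with $\hat\nu(a)\neq0$, but by that remark it does not contain $1$. The claim follows.

Choose a functional $\eta$ vanishing on $V$ with $\eta(1)\neq0$. By Lemma \ref{lem:aperiodic} and $gV\subset V$, we have $u^{-n}f\notin V$ for large $n$. Thus $\hat\nu(u^{-n}f)=0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
(1) Put $\delta=\MRID(\mu)$. The Fourier transform of $\mu$ extends from $R$ to a positive definite function on $A$ by $\hat\mu((qg)^{-s}f)=\hat\mu(f)$. So there is a random element $X$ of $\hat A$ whose law is invariant under $u,q,g$, and whose restriction to $R$ has law $\mu$. Let $\mB_s$ be the $\sigma$-algebra generated by the variables $X(g^{-s}a)$ with $a\in u\Z[u,q^{-1}]$. As $s\to\infty$, these increase to the $\sigma$-algebra $\mB$ generated by $X|_{uA_+}$. All of them are invariant under $q^{\pm1}$, and $\mB$ is also invariant under $g^{\pm1}$.

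The $\Z^2$-process $[X(u^iq^t)]_1$ has entropy $\delta\log q$ by (\ref{eq:mrid}), and its columns $i\geq1$ generate $\mB_0$. The formula for entropy in terms of the lexicographic past gives
\[ \lim_{k\to\infty}\tfrac1kH\big([X(1)]_k\,\big|\,\mB_0\big)=\delta\log q. \]
Since $X(g^s)-g_0^sX(1)$ is $\mB_0$-measurable,
\[ H\big([X(1)]_k\,\big|\,\mB_s\big)=H\big([X(g^s)]_k\,\big|\,\mB_0\big)=H\big([X(1)]_k\,\big|\,\mB_0\big)+O_s(1). \]
The left side is subadditive in $k$, so it is at least $k\delta\log q$ for all $k$ and $s$. By martingale convergence $H([X(1)]_k\,|\,\mB)\geq k\delta\log q$.

Let $\kappa$ be the conditional law of $X(1)$ given $\mB$. By the relative Shannon-McMillan-Breiman theorem, $-\log\kappa([X(1)]_k)/(k\log q)$ converges almost surely and in $L^1$. The limit $\Delta$ is almost surely the local dimension of $\kappa$ at $X(1)$. So $0\leq\Delta\leq1$ and $\E\Delta\geq\delta$, and the event $\Omega_+=\{\Delta>0\}$ has probability at least $\delta$.

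Acting on $X$ by $g$ replaces $\kappa$ and $X(1)$ by their images under $t\mapsto g_0t+X(g-g_0)$. This cannot increase local dimension. As the action preserves the law of $X$, the variable $\Delta$ is $g$-invariant. In the same way it is $q$-invariant.

Let $X,X'$ be two copies of $X$ which agree on $uA_+$ and are conditionally independent given $\mB$. Let $\nu$ be the distribution of $y=X-X'$ restricted to the event that both copies lie in $\Omega_+$. It is invariant under $q$ and $g$. The restriction of $\kappa$ to its points of positive local dimension gives no mass to sets of dimension zero. Conditioning on $X'$, we see that the same holds for the distribution of $y(1)$. By Lemma \ref{lem:decay}, for every nonzero $f\in R$,
\[ \big|\E\big(1_{\Omega_+}\be(X(u^{-n}f))\big)\big|^2\leq\E\,\big|\E\big(1_{\Omega_+}\be(X(u^{-n}f))\,\big|\,\mB\big)\big|^2=\hat\nu(u^{-n}f)\to0. \]
Let $\mu_+\leq\mu$ be the distribution of $X|_R$ restricted to $\Omega_+$. We have shown that $\sigma^{-n}_*\mu_+\to\mathbb P(\Omega_+)\lambda$. As $\sigma^{-n}_*\mu_+\leq\mu$, we conclude that $\mu\geq\delta\lambda$.

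(2) The homomorphism
\[ (x_0,\dots,x_{N+m-1})\mapsto\big((gx)_0,\dots,(gx)_{N-1},x_N,\dots,x_{N+m-1}\big) \]
is finite-to-one. Hence $h_{N+m}(\nu)\leq h_N(g_*\nu)+m\log q$ for $\nu\in\mP$, and $\MRID(g_*\nu)\geq\MRID(\nu)$ by (\ref{eq:mrid}). So $g_*$ preserves the nonempty compact convex set of measures attaining the maximum in (\ref{eq:mdim}), and has a fixed point $\mu$ there. By (1) we have $\mu\geq\mmdim(K)\lambda$. Thus $\mu$ has full support and $K=\T^\Z$.
\end{proof}

\section{Invariant sets of zero metric mean dimension}\label{sec:zero}

By (\ref{eq:mdim}), zero metric mean dimension means that $\dim\pi_NK=o(N)$. We now show that for invariant sets this sequence is in fact bounded.

\begin{thm}\label{thm:zero}
Let $K$ be an invariant set with $\mmdim(K)=0$. Then there is $n\geq1$ such that every $y\in K-K$ with $\max_{0\leq i\leq n}\|y_i\|<\frac1n$ satisfies
\begin{equation}\label{eq:lip}
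\|y_0\|\leq n\max_{0<i\leq n}\|y_i\|\qquad\text{and}\qquad\|y_n\|\leq n\max_{0\leq i<n}\|y_i\|.
\end{equation}
Moreover $\dim K\leq n$.
\end{thm}

We split the proof into three lemmas, which will also be used in Section \ref{sec:finite}. In them $I$ is $\N$ or $\Z$.

\begin{defn}
The \emph{tangent set} of a closed set $D\subset\T^I$ is
\[ T(D)=\{w\in\R^I:\ q^kw\bmod1\in D\text{ for all }k\in\Z\}. \]
An \emph{exponential sum} is a real sequence $w_i=\sum_{j=1}^Jc_jz_j^i$ with $J\geq1$, nonzero $c_j\in\C$ and distinct $z_j\in\C^*$. The $z_j$ are its \emph{frequencies}. A \emph{prime polynomial} is an irreducible nonconstant $\chi\in\Z[u]$ with $\chi(0)\neq0$.
\end{defn}

The set $T(D)$ is closed in the product topology and invariant under $q^{\pm1}$. If $aD\subset D$ for a polynomial $a$, then $aT(D)\subset T(D)$.

\begin{lem}\label{lem:line}
Let $D\subset\T^I$ be closed and let $a\in\Z[u]$ satisfy $aD\subset D$. Let $w\in T(D)$ be an exponential sum whose frequencies satisfy $|a(z_1)|=\dots=|a(z_J)|\neq0$. Assume that $a(z_1)$ and $q$ are multiplicatively independent. Then $D-D$ contains $\R w'\bmod1$ for an exponential sum $w'$ whose frequencies are among the $z_j$ and include $z_1$.
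\end{lem}

\begin{proof}
The group $\{\gamma\in(\C^*)^J:|\gamma_1|=\dots=|\gamma_J|\}/q^\Z$ is a compact Lie group. The closure of the positive powers of $(a(z_j))_j$ in it is a closed subgroup. Its first coordinate takes infinitely many values in $\C^*/q^\Z$. So it contains a one-parameter subgroup $(e^{t\xi_j})_j$ with $\xi_1\neq0$. It follows that the sequence $w(t)=(\sum_jc_je^{t\xi_j}z_j^i)_i$ belongs to $T(D)$ for all real $t$. As $k\to\infty$,
\[ q^kw(tq^{-k})-q^kw(0)\to tw',\qquad\text{where }w'_i=\sum_jc_j\xi_jz_j^i. \]
Modulo one, the left side lies in the closed set $D-D$.
\end{proof}

\begin{lem}\label{lem:subspace}
Let $\chi$ be a prime polynomial and $\psi$ a (possibly empty) product of prime polynomials. Let $(a_1,\dots,a_d)$ be $(q,u)$ or $(q,u,g)$. Assume that at every root $z$ of $\psi\chi$ the numbers $a_j(z)$ are nonzero and one of them is multiplicatively independent of $q$. Let $Y\subset\T^I$ be closed, with $a_jY\subset Y$ for all $j$, $\psi\chi Y=\{0\}$ and $\dim\psi Y>0$.

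Then there are $k\geq1$ and a linear subspace $L\subset\R^I$ with
\[ \psi\chi L=\{0\},\qquad\psi L\neq\{0\},\qquad a_j^kL\subset L\text{ for all }j, \]
such that $Y$ contains a translate of $L\bmod1$.
\end{lem}

\begin{proof}
Let $B=\Q[u]/(\psi\chi)$ and let $\mX$ be the dual solenoid. The $a_j$ are invertible in $B$, and by Remark \ref{rem:EL} they generate an action with no virtually cyclic factors. By Gauss's lemma $\Z[u]/(\psi\chi)$ and $R/(\psi\chi)$ embed in $B$. Hence $\Pi(x)=(x(u^i))_{i\in I}$ maps $\mX$ onto the kernel of $\psi\chi$ in $\T^I$.

The characters $\psi u^i$, $0\leq i<l=\deg\chi$, form a basis of the ideal $\psi B$. For a $q$-invariant probability measure $\nu$ on $Y$, let $H(\nu)$ be the entropy of multiplication by $q$ for the image of $\nu$ in $\T^l$ under these characters. The function $H$ is affine and upper semicontinuous. Any other basis of $\psi B$ consisting of integer polynomials gives the same value, since the two images have a common finite-to-one factor. In particular $H((a_j)_*\nu)=H(\nu)$.

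As $\chi$ annihilates $\psi Y$, each coordinate of a point of $\psi Y$ is locally an affine function of the first $l$ coordinates. So $\dim\pi_l\psi Y>0$, that is, multiplication by $q$ has positive topological entropy on $\pi_l\psi Y$. By the variational principle $\max H>0$. By the Markov-Kakutani theorem the maximum is attained at a measure $\nu$ invariant under all the $a_j$, and $\nu$ has an invariant lift to $\mX$. Choose an ergodic component $\mu$ of the lift, supported on $\Pi^{-1}Y$, with $H(\Pi_*\mu)>0$.

By Theorem \ref{thm:EL} and Remark \ref{rem:EL}, the set $\Pi^{-1}Y$ contains a coset of a closed subgroup $G$ such that $V=\Q G^\perp$ does not contain $\psi B$, and $a_j^kV=V$ for some $k\geq1$ and all $j$. Let $L$ be the space of $\Q$-linear maps $w:B\to\R$ vanishing on $V$, identified with the sequences $(w(u^i))_{i\in I}$. For such $w$ the character $w\bmod1$ of $B$ belongs to $G$. So $L$ has the required properties.
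\end{proof}

The third lemma shows that a tangent at the top of a long Jordan block forces large dimension.

\begin{lem}\label{lem:jordan}
Let $\chi$ be a prime polynomial and $N\geq1$. Let $Y\subset\T^I$ be closed, with $\sigma Y\subset Y$, $qY\subset Y$ and $\chi^{N+1}Y=\{0\}$. If $T(\chi^NY)$ contains a sequence $w\neq0$ with $\chi w=0$, then $\dim Y\geq N$.
\end{lem}

\begin{proof}
Assume first that a root of $\chi$, and hence every root, is multiplicatively independent of $q$. The sequence $w$ is an exponential sum whose frequencies are roots of $\chi$. Rescale $\sigma^nw$ by powers of $q$ and pass to a limit along a subsequence $n\to\infty$. This gives an exponential sum in $T(\chi^NY)$ which retains only the frequencies of largest modulus. By Lemma \ref{lem:line} with $a=u$, the set $\chi^NY-\chi^NY$ contains a line modulo one, so $\dim\chi^NY>0$.

Apply Lemma \ref{lem:subspace} with $\psi=\chi^N$ and the generators $(q,u)$ to obtain $k$ and $L$. Let $\chi_k$ be the minimal polynomial of the $k$-th power of a root of $\chi$, and put $\tau=\chi_k(u^k)$. This polynomial has simple roots, so it is divisible by $\chi$ exactly once. Therefore $\tau L\subset L$, $\tau^{N+1}L=\{0\}$ and $\tau^NL\neq\{0\}$. Hence $L$ has linear dimension at least $N+1$, and $\dim Y\geq N+1$.

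Assume now that the roots of $\chi$ are multiplicatively dependent with $q$. Then $\chi$ divides a binomial $\tau=h_1-h_0$, where $h_1=q^{b_1}u^a$ and $h_0=q^{b_0}$ with $a\geq1$ and $b_0,b_1\geq0$. Again $\chi$ divides $\tau$ exactly once. By B\'ezout's identity there are $p\in\Z[u]$ and an integer $c\neq0$ with
\[ p\tau^N\equiv c\chi^N\pmod{\chi^{N+1}\Z[u]}. \]
We will show that $y\mapsto(y(p\tau^j))_{0\leq j<N}$ maps $Y$ onto $\T^N$.

After shifting $w$ we may assume that $w_0\neq0$. Let $\theta=cq^{-l}w_0\in\R$ with $l$ large, and let $S=\lceil\theta^{-2}\rceil\geq N$. Since $w\in T(\chi^NY)$, there is $y\in Y$ with $h_0^{S-N}y(p\tau^N)=\theta\bmod1$. For $0\leq s\leq S$ the point $y^{(s)}=h_1^sh_0^{S-s}y$ lies in $Y$, and
\[ y^{(s)}(p\tau^j)=\sum_{k=0}^{N-j}\binom sk\,h_0^{S-k}\,y(p\tau^{j+k}),\qquad0\leq j<N. \]
Modulo one, this is a real polynomial in $s$ of degree $N-j\geq1$ with leading coefficient $h_0^j\theta/(N-j)!$. These degrees are distinct. So any fixed nontrivial integer combination of the $N$ coordinates is a nonconstant polynomial whose leading coefficient is a fixed nonzero multiple of $\theta$.

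This coefficient is within $Q^{-2}$ of $\pm1/Q$ for an integer $Q$ of order $S^{1/2}$. By Weyl's inequality \cite[Lemma 2.4]{Vau97} (or by summing a geometric series in degree one), the average of $\be(\cdot)$ along this polynomial over $0\leq s\leq S$ tends to $0$ as $l\to\infty$, uniformly in the lower coefficients. Thus the image of $Y$ is dense in $\T^N$. It is also closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Put $D=K-K$ and suppose that no $n$ has the stated property. The reflection $(x_i)\mapsto(x_{-i})$ exchanges the two inequalities in (\ref{eq:lip}) and replaces $g$ by the aperiodic polynomial $u^mg(u^{-1})$. So we may assume that for infinitely many $n$ there is $y^{(n)}\in D$ with
\[ n\max_{0<i\leq n}\|y^{(n)}_i\|<\|y^{(n)}_0\|<\tfrac1n. \]
Regard $y_0^{(n)}$ as a small real number. Along a subsequence, choose $k_n\to\infty$ such that $q^{k_n}y^{(n)}_0\to t\neq0$ in $\R$. Consider the closed set
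\[ D_0=\{y\in D:y_i=0\text{ for all }i\geq1\}, \]
which is invariant under $q$ and $g$. For every $k\in\Z$, a limit point $y$ of $q^{k_n+k}y^{(n)}$ lies in $D_0$ and has $y_0=q^kt\bmod1$.

Fix $N\geq1$ and define $\Phi:D_0\to\T^\N$ by $\Phi(y)_s=y(u^{-rN}g^s)$. The image $Y$ of $\Phi$ is closed and invariant under $q$ and the shift. Let $\chi=u-g_0$. Then
\[ (\chi^k\Phi(y))_s=y\big(u^{-rN}g^s(g-g_0)^k\big). \]
This vanishes for $k=N+1$ and equals $g_r^Ng_0^sy_0$ for $k=N$. So Lemma \ref{lem:jordan} applies with $w=(tg_r^Ng_0^s)_{s\in\N}$, and $\dim Y\geq N$.

Each coordinate of $\Phi(y)$ is an integer combination of $y_{-rN},\dots,y_0$. Therefore
\[ N\leq\dim\pi_{rN+1}D\leq2\dim\pi_{rN+1}K. \]
As $N$ is arbitrary, (\ref{eq:mdim}) gives $\mmdim(K)\geq\frac1{2r}$, a contradiction.

For the last claim, divide $\pi_NK$ into finitely many pieces of diameter less than $\frac1n$ in the maximum metric. By iterating (\ref{eq:lip}), the projection of each piece to the first $n$ coordinates is injective with Lipschitz inverse. Hence $\dim\pi_NK\leq n$ for all $N$.
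\end{proof}

\section{Finite-dimensional invariant sets}\label{sec:finite}

We now turn to the source of the linear recurrence.

\begin{thm}\label{thm:finite}
Every invariant set $K$ with $\dim K<\infty$ is annihilated by a nonzero element of $R$.
\end{thm}

If $K$ has no annihilator, we will find a subgroup in a sumset of $K$, remove it by applying a polynomial, and repeat indefinitely. Lemma \ref{lem:jordan} limits how often the same subgroup can appear. Lemma \ref{lem:subspace} then produces infinitely many different subgroups in one fixed sumset, which forces that sumset to be all of $\T^\Z$.

We write $E^{+k}=E+\dots+E$ for the sum of $k$ copies of a set $E$. For $z\in\C^*$, let $\mX_z\subset\T^\Z$ be the closure of the reduction modulo one of $\{(\operatorname{Re}(cz^i))_{i\in\Z}:c\in\C\}$. It is the subgroup whose annihilator is $\{f\in R:f(z)=0\}$. Thus $\mX_z=\T^\Z$ if $z$ is transcendental, and otherwise $\mX_z$ is the kernel of the prime polynomial vanishing at $z$.

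\begin{defn}
The \emph{class} of $z\in\C^*$ is the set $\{z':|z'|=|z|,\ |g(z')|=|g(z)|\}$. We call $z\in\C^*$ \emph{regular} if $g(z)\neq0$ and at least one of $z$, $g(z)$ is multiplicatively independent of $q$. Otherwise we call it \emph{special}.
\end{defn}

On a circle centred at $0$, the function $|g|^2$ is a trigonometric polynomial of degree exactly $m\geq1$. So a class has at most $2m$ elements. It is also closed under complex conjugation. Special numbers are algebraic and their Galois conjugates are special. To count them we use Liardet's theorem.

\begin{thm}[\cite{Lia75}]\label{thm:liardet}
Let $\Gamma$ consist of all roots of all elements of a finitely generated subgroup of $\C^*$. An irreducible curve in $(\C^*)^2$ with infinitely many points in $\Gamma^2$ satisfies an equation $u^av^b=c$, where $(a,b)\in\Z^2\setminus\{0\}$ and $c\in\C^*$.
\end{thm}

The curve $v=g(u)$ satisfies no such equation, because $g$ has a nonzero root. Applying the theorem to the group generated by $q$, we see that there are only finitely many special numbers. Let $\Psi\in\Z[u]$ be the product of $g$ and the prime polynomials of all special numbers.

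\begin{lem}\label{lem:subgroups}
Let $E$ be a subshift.
\begin{enumerate}
\item Suppose that $E$ contains $\R w\bmod1$, where $w$ is an exponential sum with all frequencies in one class. Then $\mX_z\subset E^{+2m}$ for every frequency $z$ of $w$.
\item If $\mX_z\subset E$ for infinitely many $z$, then $E=\T^\Z$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) There are at most $2m$ frequencies. By the Vandermonde determinant, the real span of $w,\sigma w,\dots,\sigma^{2m-1}w$ contains every real sequence which is a combination of the corresponding exponentials. Modulo one this span lies in the closed set $E^{+2m}$.

(2) A nonzero character $f\in R$ is trivial on $\mX_z$ for only finitely many $z$. So along any sequence of distinct $z$, the Haar measures of $\mX_z$ converge to $\lambda$.
\end{proof}

\begin{lem}\label{lem:tangent}
Let $K$ be an invariant set such that $\dim K<\infty$ and $\pi_1K$ is infinite. Then $T(K-K)$ contains a sequence $w\neq0$ such that either $gw=0$, or $w$ is an exponential sum with all frequencies in one class.
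\end{lem}

\begin{proof}
By (\ref{eq:mdim}) we have $\mmdim(K)=0$. Let $n$ be given by Theorem \ref{thm:zero}. Put $T=T(K-K)$, and $|w|=\max_{0\leq i<n}|w_i|$ for real sequences $w$. Applying (\ref{eq:lip}) to $q^{-k}w$ with $k$ large, we get
\[ n^{-1}|w|\leq|\sigma w|\leq n|w|\qquad\text{for }w\in T. \]
So $|w|>0$ for all nonzero $w\in T$, and the set $T_1=\{w\in T:1\leq|w|\leq q\}$ is compact.

We check that $T_1$ is nonempty. Choose $x^{(l)}\to x$ in $K$ with $x_0^{(l)}\neq x_0$, and lift $x^{(l)}-x$ to $y^{(l)}\in[-\frac12,\frac12)^\Z$. Choose $k_l\to\infty$ with $1\leq q^{k_l}|y^{(l)}|\leq q$. For each fixed $i$, (\ref{eq:lip}) gives $|y^{(l)}_i|\leq n^{|i|}|y^{(l)}|$ when $l$ is large. Hence $q^{k_l}y^{(l)}$ has a limit point, and it belongs to $T_1$.

If $gw=0$ for some $w\in T_1$, we are done. Otherwise $|gw|/|w|$ is bounded away from $0$ and $\infty$ on $T_1$, and hence on $T\setminus\{0\}$. Fix $w\in T_1$. Then
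\[ F(i,s)=\log|\sigma^ig^sw| \]
is a Lipschitz function on $\Z\times\N$, say with constant $C$ in the Euclidean norm. We touch its graph from above by a wide paraboloid. For $\eps>0$ let $p_\eps=(0,\lceil\eps^{-2}\rceil)$ and let $p$ maximize $F(p)-\eps\|p-p_\eps\|_2^2$. Then $\|p-p_\eps\|_2\leq C/\eps$, so the second coordinate of $p$ tends to infinity as $\eps\to0$. Moreover
\[ F(p+v)-F(p)\leq\langle2\eps(p-p_\eps),v\rangle+\eps\|v\|_2^2\qquad\text{whenever }p+v\in\Z\times\N. \]
The vectors $2\eps(p-p_\eps)$ are bounded, so along a subsequence they converge to some $(\alpha,\beta)$. Move $p$ to the origin, rescale by a power of $q$ and pass to a further subsequence. In the limit we obtain $w^{(s)}\in T$, $s\in\Z$, with
\[ w^{(0)}\in T_1,\qquad w^{(s+1)}=gw^{(s)},\qquad|w_i^{(s)}|\leq qe^{\alpha i+\beta s}. \]

The array $b(i,s)=e^{-\alpha i-\beta s}w^{(s)}_i$ is bounded on $\Z^2$ and satisfies
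\[ e^\beta b(i,s+1)=\sum_jg_je^{\alpha j}b(i+j,s). \]
Its Fourier transform is therefore a distribution on the torus $|\zeta_1|=|\zeta_2|=1$ supported on the set $\{g(e^\alpha\zeta_1)=e^\beta\zeta_2\}$. This set is finite, since the corresponding numbers $e^\alpha\zeta_1$ lie in one class. Hence $b$ is a finite sum of the characters $\zeta_1^i\zeta_2^s$ with polynomial coefficients. As $b$ is bounded, the coefficients are constants. Thus $w^{(0)}$ is the required exponential sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that no nonzero element of $R$ annihilates $K$. For $f\neq0$, the set $fK$ is invariant and finite-dimensional. Also $\pi_1fK$ is infinite, since a finite $q$-invariant subset of $\T$ is annihilated by a nonzero integer $c$, and then $cf$ would annihilate $K$. So Lemma \ref{lem:tangent} applies to every $fK$. Put
\[ E=(K-K)^{+4m} \]
and fix an integer $N>\dim E$. The set $E$ is invariant and symmetric, and contains $K-K$.

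\emph{Step 1. If $\chi$ is a prime polynomial and $\chi^N$ divides $f$, then $T(fE)$ contains no $w\neq0$ with $\chi w=0$.} Otherwise Lemma \ref{lem:jordan} applies to
\[ Y=\{y\in(f/\chi^N)E:\chi^{N+1}y=0\}, \]
and gives $N\leq\dim Y\leq\dim E$.

\emph{Step 2. If $f\neq0$ is divisible by $\Psi^N$, then $fE$ contains $\mX_z$ for some regular algebraic $z$.} Let $D=f(K-K)\subset fE$ and let $w\in T(D)$ be given by Lemma \ref{lem:tangent}. Suppose that $\Psi w=0$. Applying the irreducible factors of $\Psi$ one at a time, we find $f'\in\Z[u]$ and a prime polynomial $\chi$ dividing $\Psi$ with $f'w\neq0$ and $\chi f'w=0$. As $f'w\in T(f'fE)$, this contradicts Step 1.

So $\Psi w\neq0$. Hence $w$ is an exponential sum with frequencies in one class, and one of them, say $z$, is regular. Apply Lemma \ref{lem:line} with $a=u$ or $a=g$, and then Lemma \ref{lem:subgroups}(1). We get $\mX_z\subset(D-D)^{+2m}=fE$. Since $fE$ is finite-dimensional, $z$ is algebraic.

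\emph{Step 3. Iteration.} Put $E'=\Psi^NE$. By Step 2 we can choose inductively prime polynomials $\chi_1,\chi_2,\dots$ with regular roots such that
\begin{equation}\label{eq:layers}
\ker\chi_j\subset\chi_1\cdots\chi_{j-1}E'.
\end{equation}
By Step 1, no prime polynomial occurs (up to sign) more than $N$ times in this sequence. So the $\chi_j$ have infinitely many distinct roots.

\emph{Step 4. Return to $E'$.} Fix $j$, put $\psi=\chi_1\cdots\chi_{j-1}$ and let $Y=\{y\in E':\psi\chi_jy=0\}$. By (\ref{eq:layers}), $\psi Y=\ker\chi_j$, which has positive dimension. All roots of $\psi\chi_j$ are regular, so Lemma \ref{lem:subspace} applies with the generators $(q,u,g)$. Let $k$ and $L$ be as in that lemma. Then $L\bmod1\subset E'-E'$.

The commuting operators $\sigma^k$ and $g^k$ act on the finite-dimensional space $L\otimes\C$ and on its nonzero quotient $\psi L\otimes\C$, which is annihilated by $\chi_j$. So for some root $z$ of $\chi_j$ they have a joint eigenvector $v\in L\otimes\C$ with eigenvalues $z^k$ and $g(z)^k$. Such a $v$ is a combination of exponentials $(z'^i)_i$ with $z'^k=z^k$ and $g(z')^k=g(z)^k$. All these $z'$ lie in the class of $z$. The real or the imaginary part of $v$ is therefore an exponential sum in $L$ with frequencies in this class. By Lemma \ref{lem:subgroups}(1),
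\[ \mX_{z'}\subset(E'-E')^{+2m}\qquad\text{for some $z'$ in the class of a root of $\chi_j$.} \]

The set on the right does not depend on $j$. Classes are finite and there are infinitely many pairwise coprime $\chi_j$, so infinitely many numbers $z'$ arise. By Lemma \ref{lem:subgroups}(2), $(E'-E')^{+2m}=\T^\Z$. This contradicts $\dim E'<\infty$.
\end{proof}

\section{Dense orbits}\label{sec:orbits}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K\neq\T^\Z$ be an invariant set. By Theorem \ref{thm:positive} we have $\mmdim(K)=0$. By Theorem \ref{thm:zero} we have $\dim K<\infty$. By Theorem \ref{thm:finite} a nonzero polynomial annihilates $K$.
\end{proof}

The shift on the kernel of a nonzero polynomial has finite entropy \cite{LSW90}. So an invariant set has either finite topological entropy or metric mean dimension one.

By the \emph{orbit} of $x\in\T^\Z$ we mean the set $\{q^k\sigma^ig^nx:k,n\geq0,\ i\in\Z\}$. In the next corollary the polynomial does not depend on the point.

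\begin{cor}\label{cor:orbits}
Let $q\geq2$ and let $g$ be aperiodic. For every $\eps>0$ there is a nonzero $f_\eps\in\Z[u]$ such that the orbit of every $x$ with $f_\eps x\neq0$ meets all open balls of radius $\eps$. In particular, the orbit of $x$ is dense in $\T^\Z$ if and only if no nonzero element of $R$ annihilates $x$.
\end{cor}

\begin{proof}
The points whose orbit misses some open ball of radius $\eps$ form an invariant set. It is proper, because the shift has a dense orbit. Now apply Theorem \ref{thm:main}. Conversely, the kernel of a nonzero polynomial is a proper invariant set.
\end{proof}

The \emph{space helmet} \cite{ELMW01,EW05} is the shift action of $\Z^3$ on the connected group
\[ \mathcal H=\{x\in\T^{\Z^3}:\ x_{i,j,k}+x_{i+1,j,k}+x_{i,j+1,k}=0,\ \ x_{i,j,k+1}=2x_{i,j,k}\ \text{ for all }i,j,k\}. \]
It is a standard example of an algebraic action of entropy rank two.

\begin{cor}
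Every proper closed $\Z^3$-invariant subset of $\mathcal H$ is contained in a proper closed invariant subgroup.
\end{cor}

\begin{proof}
Take $q=2$ and $g=-1-u$, so that $\mathcal H=\hat A$. The rows $(x_{i,0,0})_i$ of the points of the given set form an invariant set $K$. Every finite subset of $A$ is moved into $R$ by a power of $qg$. So if $K=\T^\Z$, the given set is dense in $\mathcal H$. Hence $K$ is proper. A nonzero $f\in R$ then annihilates $K$, and therefore every row of every point of the set. The kernel of $f$ in $\mathcal H$ is a proper closed invariant subgroup.
\end{proof}

For a sequence $\alpha$ let $(\nabla\alpha)_i=\alpha_{i+1}-\alpha_i$.

\begin{cor}
Let $(\alpha_i)_{i\geq0}$ be real numbers which satisfy no nontrivial homogeneous linear recurrence with constant integer coefficients modulo one. Then the set
\[ \{2^k(\nabla^n\alpha)_i:\ i,k,n\geq0\} \]
is dense modulo one.
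\end{cor}

\begin{proof}
Take $q=2$ and $g=u-1$. Let $K_+\subset\T^\N$ be the closure of the forward orbit of $\alpha\bmod1$ under $\sigma$, $q$ and $g$. Suppose that $K_+\neq\T^\N$. The two-sided sequences all of whose tails lie in $K_+$ form a proper invariant set, and it projects onto $\bigcap_n\sigma^nK_+$. By Theorem \ref{thm:main}, a nonzero $f\in\Z[u]$ annihilates this intersection. So for large $n$ the set $\pi_1f\sigma^nK_+$ lies in a small neighbourhood of $0$. Being $\times2$-invariant, it equals $\{0\}$. Hence $u^nf$ annihilates $\alpha\bmod1$, a contradiction.
\end{proof}

The uniformity in Corollary \ref{cor:orbits} also gives information on finite orbits. The exponential sum estimates of \cite{BGK06} apply to subgroups of $\mathbb F_p^*$ of size at least $p^\delta$, and \cite{BLMV09} treats the residues generated by two fixed integers. In the following statement no size is assumed and the generator $z$ varies with $p$.

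\begin{cor}
For every $\eps>0$ there is a constant $C$ with the following property. For every prime $p$, all but at most $C$ elements $z\in\mathbb F_p^*$ are such that for every $c\in\mathbb F_p^*$ the set
\[ \Big\{\frac{c\,2^kz^i(z+1)^n}p\bmod1:\ i,k,n\geq0\Big\} \]
is $\eps$-dense in $\T$.
\end{cor}

\begin{proof}
Apply Corollary \ref{cor:orbits} with $q=2$ and $g=1+u$ to the point $x=(cz^i/p)_{i\in\Z}$. The displayed set consists of the zeroth coordinates of its orbit. We have $f_\eps x=0$ if and only if $f_\eps(z)=0$ in $\mathbb F_p$. There are at most $\deg f_\eps$ such $z$, unless $p$ divides all the coefficients of $f_\eps$. In that case $p$ itself is bounded in terms of $\eps$.
\end{proof}

\begin{problem}
Does Theorem \ref{thm:main} remain true when the integer $q$ is replaced by a second polynomial, for example for the pair $1+u$, $1-u$? The tangent sets used here depend on multiplication by an integer.
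\end{problem}

\begin{problem}
Let $d\geq2$ and let $g$ be an integer Laurent polynomial in $d$ variables such that the differences of its exponents generate $\Z^d$. Is every proper closed subset of $\T^{\Z^d}$ invariant under the shifts, $q$ and $g$ annihilated by a nonzero Laurent polynomial?
\end{problem}

\begin{thebibliography}{ELMW01}

\bibitem[Ber83]{Ber83} D. Berend. Multi-invariant sets on tori. \emph{Trans. Amer. Math. Soc.}, 280:509--532, 1983.

\bibitem[Ber84]{Ber84} D. Berend. Multi-invariant sets on compact abelian groups. \emph{Trans. Amer. Math. Soc.}, 286:505--535, 1984.

\bibitem[BGK06]{BGK06} J. Bourgain, A. Glibichuk and S. Konyagin. Estimates for the number of sums and products and for exponential sums in fields of prime order. \emph{J. London Math. Soc.}, 73:380--398, 2006.

\bibitem[Bha08]{Bha08} S. Bhattacharya. Isomorphism rigidity of commuting automorphisms. \emph{Trans. Amer. Math. Soc.}, 360:6319--6329, 2008.

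\bibitem[BLMV09]{BLMV09} J. Bourgain, E. Lindenstrauss, P. Michel and A. Venkatesh. Some effective results for $\times a\times b$. \emph{Ergodic Theory Dynam. Systems}, 29:1705--1722, 2009.

\bibitem[Ein04]{Ein04} M. Einsiedler. Invariant subsets and invariant measures for irreducible actions on zero-dimensional groups. \emph{Bull. London Math. Soc.}, 36:321--331, 2004.

\bibitem[EL22]{EL22} M. Einsiedler and E. Lindenstrauss. Rigidity properties for commuting automorphisms on tori and solenoids. \emph{Ergodic Theory Dynam. Systems}, 42:691--736, 2022. arXiv:2101.11120.

\bibitem[ELMW01]{ELMW01} M. Einsiedler, D. Lind, R. Miles and T. Ward. Expansive subdynamics for algebraic $\Z^d$-actions. \emph{Ergodic Theory Dynam. Systems}, 21:1695--1729, 2001.

\bibitem[EW05]{EW05} M. Einsiedler and T. Ward. Isomorphism rigidity in entropy rank two. \emph{Israel J. Math.}, 147:269--284, 2005.

\bibitem[Fur67]{Fur67} H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory}, 1:1--49, 1967.

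\bibitem[G\'S21]{GS21} Y. Gutman and A. \'Spiewak. Around the variational principle for metric mean dimension. \emph{Studia Math.}, 261:345--360, 2021.

\bibitem[Joh92]{Joh92} A. Johnson. Measures on the circle invariant under multiplication by a nonlacunary subsemigroup of the integers. \emph{Israel J. Math.}, 77:211--240, 1992.

\bibitem[Lia75]{Lia75} P. Liardet. Sur une conjecture de Serge Lang. \emph{Ast\'erisque}, 24--25:187--210, 1975.

\bibitem[LSW90]{LSW90} D. Lind, K. Schmidt and T. Ward. Mahler measure and entropy for commuting automorphisms of compact groups. \emph{Invent. Math.}, 101:593--629, 1990.

\bibitem[LT18]{LT18} E. Lindenstrauss and M. Tsukamoto. From rate distortion theory to metric mean dimension: variational principle. \emph{IEEE Trans. Inform. Theory}, 64:3590--3609, 2018.

\bibitem[LW00]{LW00} E. Lindenstrauss and B. Weiss. Mean topological dimension. \emph{Israel J. Math.}, 115:1--24, 2000.

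\bibitem[LW12]{LWa12} E. Lindenstrauss and Z. Wang. Topological self-joinings of Cartan actions by toral automorphisms. \emph{Duke Math. J.}, 161:1305--1350, 2012.

\bibitem[Rud90]{Rud90} D. Rudolph. $\times2$ and $\times3$ invariant measures and entropy. \emph{Ergodic Theory Dynam. Systems}, 10:395--406, 1990.

\bibitem[Shi22]{Shi22} R. Shi. On variational principles for metric mean dimension. \emph{IEEE Trans. Inform. Theory}, 68:4282--4288, 2022.

\bibitem[ST21]{ST21} M. Shinoda and M. Tsukamoto. Symbolic dynamics in mean dimension theory. \emph{Ergodic Theory Dynam. Systems}, 41:2542--2560, 2021.

\bibitem[Tsu22]{Tsu22} M. Tsukamoto. Mean Hausdorff dimension of some infinite dimensional fractals. Preprint, 2022.

\bibitem[Vau97]{Vau97} R. C. Vaughan. \emph{The Hardy-Littlewood method}. Second edition, Cambridge University Press, 1997.

\bibitem[Yan25]{Yan25} R. Yang. Mean dimension and rate-distortion function revisited. Preprint, 2025. arXiv:2510.08051.

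\end{thebibliography}

\end{document}
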